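\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Achievable Performance with Bounded Rates\\ in CSMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the activation rates of a CSMA network must be in order to attain, exactly, every throughput target in a fraction $\rho<1$ of the achievable region. We consider the worst case over networks with $n$ nodes and interference degree at most $k$, for fixed $k\geq3$ and $\rho$. Bounded rates are known to suffice for $\rho\leq1/k$. We show that the largest required rate is of order $n$ for $1/k<\rho<2/(k+1)$, and that it is still polynomially bounded at $\rho=2/(k+1)$. For every larger $\rho$ it is at least $\exp(n^c)$ for some $c>0$, even on a family of graphs of bounded degree. Thus $2/(k+1)$ is the exact load up to which the rates can be bounded in terms of the maximum degree, irrespective of the size of the network.
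\end{abstract}

\section{Introduction}

Random-access networks are commonly described by a reversible Markov process on the independent sets of an interference graph \cite{BKMS,Kelly}. An operator who controls the activation rates can give the nodes any vector of throughputs in the interior of the convex hull of these sets \cite{JW}. Sanders, Borst and van Leeuwaarden \cite{SBL} extended this description of the achievable region to product-form networks. Their result needs unbounded parameters, and they suggest relating the achievable region to the domain from which the parameters are chosen.

We ask the following quantitative question. Suppose that the operator is content with a fraction $\rho$ of the achievable region, that is, with targets of \emph{load} at most $\rho$. Can the range of rates then be fixed from local properties of the graph, or can a node with few neighbours be forced to use an enormous rate merely because the network is large?

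The answer depends on the \emph{interference degree} $k$, the largest number of neighbours of a node that can be active together. For $k\geq3$ we find a sharp threshold at load $2/(k+1)$. At any fixed load below it, the rates are at most linear in the maximum degree $\Delta$, and at the threshold they are at most cubic in $\Delta$. At any load above it, there are $n$-node networks of bounded degree in which a target can be met only with a rate of at least $\exp(n^c)$. As in \cite{SBL}, rates are constant in time and targets must be met with equality.

The closest earlier result is due to Jiang, Leconte, Ni, Srikant and Walrand \cite[Lemma~2]{JLNSW}, who bound the rates by a constant up to load $1/k$. At higher loads, general bounds for maximum-entropy distributions \cite{SV14,SV19} control the \emph{logarithms} of the rates by quantities that grow polynomially with $n$. More is known for special graphs. Kahn and Kayll \cite{KK} proved that on line graphs, which have $k\leq2$, the rates are bounded at every load below one, and Van Houdt \cite{VH} gave explicit rates for chordal graphs. Our lower bound shows that the conclusion of Kahn and Kayll fails for every $k\geq3$, even if the bound may depend on $\Delta$.

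Our upper bound starts from the neighbourhood count in Reed's bound on the fractional chromatic number and in its local form, due to McDiarmid; see \cite[Ch.~21]{MR} and \cite{EK}. That argument, like the local occupancy method \cite{DK}, estimates the marginals of a known distribution. Here the marginals are given and the rates are unknown, and we handle this with a maximum principle. Our lower bound uses two standard tools, the recursion on trees of cliques \cite{Kelly,SYZ} and a Peierls argument \cite{Peierls} on an expander. The main task is to combine them without exceeding either the interference degree or the critical load.

The model and the results are in \S\ref{sec:model} and \S\ref{sec:results}. Examples follow in \S\ref{sec:examples}, and the upper bounds are proved in \S\ref{sec:upper}. We describe the networks that require large rates in \S\ref{sec:description}, choose their constants in \S\ref{sec:constants} and analyze them in \S\ref{sec:lower}.

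\section{Required rates}

For a graph $G$ with node set $V$, let $N[v]$ consist of $v$ and its neighbours. For a vector $y$ and a set $S\subseteq V$ we write $y(S)=\sum_{v\in S}y_v$, and $\one_S$ is the indicator vector of $S$.

\subsection{Model description}\label{sec:model}

Let $\Omega$ be the collection of independent sets of $G$. An inactive node $v$ without active neighbours activates at rate $\nu_v>0$, and an active node deactivates at rate one. The stationary set $X$ of active nodes has distribution
\begin{equation}
\pi_x=\frac1Z\prod_{v\in x}\nu_v,\qquad x\in\Omega.
\end{equation}
We call the product the \emph{weight} of $x$. The throughput of $v$ is $\theta_v(\nu)=\Prob[v\in X]$.

The \emph{load} of a vector $\gamma\geq0$ is
\begin{equation}\label{eq:load}
\ell(\gamma)=\min\Big\{\sum_{x\in\Omega}\alpha_x:\ \alpha\geq0,\ \sum_{x\in\Omega}\alpha_x\one_x=\gamma\Big\}.
\end{equation}
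The achievable region $\mathcal A$ consists of the strictly positive $\gamma$ with $\ell(\gamma)<1$. Every $\gamma\in\mathcal A$ equals $\theta(\nu)$ for some $\nu$, see \cite{JW} or \cite[Thm.~1]{SBL}, and conversely $\theta(\nu)\in\mathcal A$. The vector $\nu$ is unique, because $\theta$ is the gradient of the strictly convex function $\ln\nu\mapsto\ln Z$. We call it the vector of \emph{required rates}.

We use three elementary properties of the load.
\begin{itemize}
\item[(L1)] It is monotone, positively homogeneous and subadditive.
\item[(L2)] For any event $E$, the vector $(\Prob[v\in X,\,E])_v$ has load at most $\Prob[E]$.
\item[(L3)] If $G$ is the union of two graphs that share at most one node, then the load is the larger of the loads on the two parts.
\end{itemize}
For (L3), regard $\alpha$ as a timetable. Order both timetables so that the shared node is served first, and run them in parallel.

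Suppose that $G$ has interference degree at most $k$, meaning that no node has $k+1$ pairwise non-adjacent neighbours. An independent set meets $N[v]$ either in $v$ alone or in at most $k$ other nodes. Hence $\ell(\gamma)\leq\rho$ implies
\begin{equation}\label{eq:local}
\gamma(N[v])\leq k\rho-(k-1)\gamma_v,\qquad \gamma(K)\leq\rho
\end{equation}
for all nodes $v$ and cliques $K$.

\subsection{Growth of the required rates}\label{sec:results}

Let $\Lambda_k(n,\rho)$ be the supremum of the required rates over all graphs with at most $n$ nodes and interference degree at most $k$, and all targets in $\mathcal A$ of load at most $\rho$. Put
\[
\rho_k=\frac{2}{k+1}.
\]

\begin{theorem}\label{thm:main}
Fix $k\geq3$ and $\rho\in(0,1)$. There are $c,C>0$ such that, for all sufficiently large $n$, the quantity $\Lambda=\Lambda_k(n,\rho)$ satisfies
\begin{itemize}
\item[\textnormal{(i)}] $c\leq\Lambda\leq C$ if $\rho\leq1/k$,
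\item[\textnormal{(ii)}] $cn\leq\Lambda\leq Cn$ if $1/k<\rho<\rho_k$,
\item[\textnormal{(iii)}] $cn\leq\Lambda\leq Cn^3$ if $\rho=\rho_k$,
\item[\textnormal{(iv)}] $\exp(n^c)\leq\Lambda\leq\exp(Cn)$ if $\rho>\rho_k$.
\end{itemize}
\end{theorem}

Part (i) is the result of \cite{JLNSW}, and the upper bound in (iv) is a standard entropy estimate. They are included to complete the picture. The lower bound in (iv) is Theorem~\ref{thm:lower} below. The upper bounds in (ii) and (iii) come from the next theorem, whose first part applies to all graphs.

\begin{theorem}\label{thm:upper}
Let $G$ have maximum degree at most $\Delta$, and let $\gamma$ be strictly positive.

\textnormal{(a)} Suppose that, for some $\eta>0$,
\begin{equation}\label{eq:reed}
\gamma(N[v])+\gamma(K)\leq2-\eta
\end{equation}
for every node $v$ and every clique $K\subseteq N[v]$. Then $\gamma$ is achievable, and its required rates satisfy
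\begin{equation}\label{eq:box}
\gamma_v\leq\nu_v\leq\frac{\Delta+4}{\eta^2}\,\gamma_v .
\end{equation}

\textnormal{(b)} If $G$ has interference degree at most $k$, where $k\geq2$, and $\ell(\gamma)\leq\rho_k$, then $\nu_v\leq(k+1)(\Delta+4)^3$ for all $v$.
\end{theorem}

By \eqref{eq:local}, a target of load at most $\rho<\rho_k$ satisfies \eqref{eq:reed} with $\eta=2-(k+1)\rho$. That \eqref{eq:reed} implies achievability is a weighted form of McDiarmid's bound \cite[Thm.~2]{EK}. The new assertion in (a) is \eqref{eq:box}.

\subsection{Examples}\label{sec:examples}

\subsubsection{A complete partite graph}

The partite networks discussed in \cite{SBL} give the lower bounds in (ii) and (iii). Take $m$ classes of $k$ nodes and one class consisting of a single node, and join all nodes in different classes. The interference degree is $k$. Give the single node rate $mt^2$ and all other nodes rate $t$. Then $Z\geq mkt$, and serving the classes one after another shows that
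\[
\ell(\theta)\leq\frac{mt^2+mt(1+t)^{k-1}}{Z}\leq\frac{t+(1+t)^{k-1}}{k}.
\]
If $\rho>1/k$, we can fix $t>0$ so that the right-hand side is at most $\rho$. Therefore $\Lambda_k(n,\rho)\geq t^2\lfloor(n-1)/k\rfloor$.

\subsubsection{Unit disk graphs}

Unit disk graphs have interference degree at most five, so \cite{JLNSW} covers loads up to $1/5$. Theorem~\ref{thm:upper} gives $\nu_v\leq(\Delta+4)\gamma_v/(2-6\rho)^2$ at every load $\rho<1/3$, whatever the number of nodes.

\subsubsection{Online tuning}

The algorithm of \cite{SBLonline} minimizes $\ln Z-\sum_v\gamma_vr_v$ over a compact box of parameters $r_v=\ln\nu_v$. Its limit attains the target only if the box contains the required parameters, which is why \cite{SBL} removes the truncation at the price of stricter conditions on the step sizes and observation periods. Under \eqref{eq:reed} the truncation can be kept: by \eqref{eq:box}, node $v$ may use the interval of length $\ln((\Delta+4)/\eta^2)$ that starts at $\ln\gamma_v$.

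\subsection{Proof of the upper bounds}\label{sec:upper}

Let $\gamma=\theta(\nu)$, and let $p_v=\Prob[X\cap N[v]=\emptyset]$. Adding $v$ to the independent sets that avoid $N[v]$ shows that
\begin{equation}\label{eq:balance}
\gamma_v=\nu_vp_v.
\end{equation}
We therefore need lower bounds on $p_v$. The idea is that $N[v]$ can rarely be empty only if it often contains two active nodes, or if it often contains exactly one. The first possibility is limited by $\gamma(N[v])$. In the second, the nodes that could take the place of the active node nearly form a clique.

\begin{lemma}\label{lem:clique}
Fix $v$ and put $y_u=p_v\nu_u$. There is a clique $K\subseteq N[v]$ such that
\[
2\leq\gamma(N[v])+y(K)+\sqrt{(\Delta+4)p_v}.
\]
\end{lemma}

\begin{proof}
Let $D=|X\cap N[v]|$. Since $\Exp[D]=\gamma(N[v])$,
\begin{equation}\label{eq:count}
2\leq\gamma(N[v])+\Prob[D=1]+2p_v.
\end{equation}
Let $F$ be the set of nodes in $N[v]$ that have no neighbour in $X\setminus N[v]$. Let $Q$ be the sum of $y_uy_w$ over the unordered pairs of distinct non-adjacent nodes of $F$. Write $\Exp_0$ for expectation given $D=0$. Splitting each independent set into its parts inside and outside $N[v]$ gives
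\begin{equation}\label{eq:onetwo}
\Prob[D=1]=\Exp_0[y(F)],\qquad p_v\Prob[D=2]=\Exp_0[Q].
\end{equation}

Order $F$ by non-decreasing $y_u$, and let $F'$ consist of the nodes that have a later non-neighbour in $F$. Then $F\setminus F'$ is a clique and $\sum_{u\in F'}y_u^2\leq Q$. Since $v\notin F'$, we have $|F'|\leq\Delta$, and so $y(F')\leq\sqrt{\Delta Q}$. Let $K$ maximize $y(K)$ among the cliques in $N[v]$. By \eqref{eq:onetwo} and Jensen's inequality,
\[
\Prob[D=1]\leq y(K)+\sqrt{\Delta p_v(1-p_v)}.
\]
Substitute this in \eqref{eq:count} and use the Cauchy--Schwarz inequality in the form $\sqrt{\Delta(1-p)}+2\sqrt p\leq\sqrt{\Delta+4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Assume first that $\gamma\in\mathcal A$, and choose $v$ with $p_v$ minimal. By \eqref{eq:balance}, $y_u=\gamma_up_v/p_u\leq\gamma_u$. Lemma~\ref{lem:clique} and \eqref{eq:reed} give $p_v\geq\eta^2/(\Delta+4)$. The same bound then holds for every $p_u$, and \eqref{eq:box} follows from \eqref{eq:balance}.

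In general, the set of $t\in(0,1]$ with $t\gamma\in\mathcal A$ is non-empty and open in $(0,1]$. It is also closed in $(0,1]$: by \eqref{eq:box}, the required rates of $t\gamma$ stay in a compact subset of $(0,\infty)^V$ while $t$ stays away from zero. Hence the set contains $t=1$.

(b) Put $t=\rho_k/(\Delta+2)^2$ and choose $v$ with $\nu_v/(\gamma_v+t)$ maximal. Then $y_u\leq\gamma_v(\gamma_u+t)/(\gamma_v+t)$. By \eqref{eq:local}, every clique $K\subseteq N[v]$ satisfies
\[
y(K)\leq\rho_k-\frac{\rho_kt}{\gamma_v+t}+(\Delta+1)t,
\]
and $\gamma(N[v])\leq k\rho_k-\gamma_v$. Since $(k+1)\rho_k=2$, Lemma~\ref{lem:clique} yields
\begin{align*}
\sqrt{(\Delta+4)p_v}
&\geq(\gamma_v+t)+\frac{\rho_kt}{\gamma_v+t}-(\Delta+2)t\\
&\geq2\sqrt{\rho_kt}-(\Delta+2)t=\frac{\rho_k}{\Delta+2}.
\end{align*}
By the choice of $v$, every node $u$ has
\[
\nu_u\leq\frac{\gamma_u+t}{p_v}\leq\frac{2\rho_k}{p_v}\leq\frac{2(\Delta+4)^3}{\rho_k}.\qedhere
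\]
\end{proof}

Taking $\Delta=n-1$ gives the upper bounds in (ii) and (iii) of Theorem~\ref{thm:main}. In case (i), \eqref{eq:local} gives $p_v\geq1-\gamma(N[v])\geq(k-1)\gamma_v$, so $\nu_v\leq1/(k-1)$. A single node gives the lower bound $\rho/(1-\rho)$.

For the upper bound in (iv), note that the entropy of $\pi$ is at most $n\ln2$ and that every weight is at most $Z$. With $\alpha$ optimal in \eqref{eq:load},
\[
\ln Z\leq n\ln2+\sum_x\alpha_x\sum_{v\in x}\ln\nu_v\leq n\ln2+\rho\ln Z.
\]
Thus $\nu_v\leq Z\leq2^{n/(1-\rho)}$.

\section{Networks that require large rates}

It remains to prove the lower bound in (iv). We do so on graphs of bounded degree.

\begin{theorem}\label{thm:lower}
Let $k\geq3$ and $\rho\in(\rho_k,1)$. There are $\Delta<\infty$ and $c>0$ with the following property. For every sufficiently large $n$, some graph with at most $n$ nodes, maximum degree at most $\Delta$ and interference degree at most $k$ has an achievable target of load at most $\rho$ that requires a rate of at least $\exp(n^c)$.
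\end{theorem}

Because required rates are unique, it suffices to specify a graph with rates and to bound the load of its throughputs. The network has three parts. In the \emph{trees}, the rate is squared from one level to the next. They have load close to $\rho_k$ as long as their leaves are blocked in a suitable random pattern. The \emph{wires} block the leaves while keeping their own load close to $\rho_k$. The \emph{couplers} make the wires follow the pattern.

\subsection{Description}\label{sec:description}

The construction has a height $h$, which will tend to infinity, and constants $\eps,q,\beta,L,\lambda,m$ that do not depend on $h$. The integers $q$ and $L$ are even.

\subsubsection{Phases}

Let $\Gamma$ be the group of permutations of $\{1,\dots,k+1\}$. Choose $g_1,\dots,g_{k-1}\in\Gamma$ that map $\{1,2\}$ to
\[
\{3,4\},\ \{4,5\},\ \dots,\ \{k,k+1\},\ \{k+1,3\},
\]
respectively. For $k=3$ this list is $\{3,4\}$ twice. A \emph{phase} is a vector $\tau\in\{0,1\}^\Gamma$ such that
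\begin{equation}\label{eq:phase}
2\tau_g+\sum_{j=1}^{k-1}\tau_{gg_j}=2\qquad\text{for all }g\in\Gamma.
\end{equation}
Phases exist: the listed pairs cover each of $3,\dots,k+1$ twice, so we may let $\tau_g$ indicate that $g^{-1}(1)\in\{1,2\}$. Left multiplication of the indices by an element of $\Gamma$ maps phases to phases. Summing \eqref{eq:phase} over $g$ shows that exactly a fraction $\rho_k$ of the entries of any phase equal one.

\subsubsection{Wires}

A wire has $m$ rows and $(k+1)L$ cyclically ordered columns, with one node for each pair of a row and a column. The columns are divided into consecutive \emph{groups} $A_1,B_1,\dots,A_L,B_L$. Each $A_l$ has $2$ columns and each $B_l$ has $k-1$ columns. Two distinct nodes are adjacent if
\begin{itemize}
\item their columns are equal or consecutive, or
\item their groups are equal or consecutive, and their rows differ.
\end{itemize}
Each group has total rate $\lambda$, divided equally over its nodes.

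We say that a wire is in state $1$ if every $A_l$ has exactly one active node and no $B_l$ has any. It is in state $0$ if the same holds with $A$ and $B$ exchanged. Every other independent set of the wire counts as a separate \emph{defective} state. A timetable can serve alternate columns of one row simultaneously, which keeps the load low. The stationary process will rarely do so, because $m$ is large.

Other nodes are attached to a wire through \emph{ports}. A \emph{positive port} is a group $B_l$. A \emph{negative port} is a group $A_l$ together with the column just before it. A node attached to a port is adjacent to all nodes of that port.

\subsubsection{Trees}

A tree of height $j$ with label $g\in\Gamma$ is defined recursively. At its top is a \emph{cell} of level $j$ and label $g$, which is a clique of $q$ nodes, each of rate
\[
b_j=2^{2^j}.
\]
If $j=1$, each node of the cell has its own wire, labelled $g$, and is attached to the port $B_1$ of that wire. If $j\geq2$, each node has its own $k-1$ trees of height $j-1$, labelled $gg_1,\dots,gg_{k-1}$. It is adjacent to all nodes in their top cells. These cells are its \emph{children}, and it is their \emph{parent}.

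Take one tree of height $h$ for every $g\in\Gamma$. Each contains $M=q^h(k-1)^{h-1}$ wires. Number their positions $1,\dots,M$ in the same way in all trees, and call these positions \emph{sites}. The wire at site $i$ of tree $g$ has label $gw_i$, where $w_i\in\Gamma$ depends only on $i$. So there is exactly one wire $(i,g)$ for each site $i$ and label $g$. Denote its state by $\sigma_{i,g}$, and put $\sigma_i=(\sigma_{i,g})_{g\in\Gamma}$.

\subsubsection{Couplers}

There is an absolute constant $\kappa>0$ such that, for all large even $M$, some $3$-regular graph $H$ on $\{1,\dots,M\}$ has at least $\kappa|U|$ edges leaving every set $U$ with $|U|\leq M/2$ \cite{Bollobas}. Fix such a graph. For every $g\in\Gamma$, every site $i$ and every edge $ii'$ of $H$, consider the penalties
\begin{equation}\label{eq:penalty}
\Big(2\sigma_{i,g}+\sum_{j=1}^{k-1}\sigma_{i,gg_j}-2\Big)^2,\qquad(\sigma_{i,g}-\sigma_{i',g})^2,
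\end{equation}
as functions of binary variables. Up to an additive constant, $-\beta$ times a penalty is a positive combination of terms
\[
\sigma_a,\qquad1-\sigma_a,\qquad\sigma_a\sigma_b,\qquad\sigma_a(1-\sigma_b),
\]
where $a,b$ are distinct wires. This follows from $\sigma_a^2=\sigma_a$, $-\sigma_a=(1-\sigma_a)-1$ and $-\sigma_a\sigma_b=\sigma_a(1-\sigma_b)-\sigma_a$.

For a term with coefficient $\omega>0$ we add $s$ new nodes, called couplers. Each is attached to one port in each wire occurring in the term: a positive port for a factor $\sigma$ and a negative port for a factor $1-\sigma$. Its rate is
\begin{equation}\label{eq:coupler}
(\e^{\omega/s}-1)/\chi,
\end{equation}
where $\chi=(k-2)/(k-1)$ if it uses a negative port and $\chi=1$ otherwise. We take $s$ so large that this rate is at most $\eps$. The same decomposition and the same numbers are used at all sites, and likewise at all edges.

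We place the ports first for the penalties in which $g$ is the identity. The number of ports needed at a site is bounded independently of $h$. We can therefore fix $L$ and place them so that none meets $B_1$ and no two at the same site meet groups with the same name. For general $g$, move each of these ports from its wire $(i,f)$ to the same place in wire $(i,gf)$. This has two consequences. Every group of every wire meets at most one port in use, and that port has one node attached. Moreover, left multiplication of all labels by an element of $\Gamma$ is a rate-preserving automorphism of the network.

\subsection{Conditions on the constants}\label{sec:constants}

Let $\eps=(\rho-\rho_k)/5$. Choose $q$ so large that $\xi=4q/(q-1)^2$ satisfies
\begin{equation}\label{eq:q}
\xi\leq\eps,\qquad(1+\xi)^{k-1}\leq2.
\end{equation}
Then choose $\delta>0$ with
\begin{equation}\label{eq:delta}
4k^2q^4\delta\leq1,\qquad(2q+1)\delta\leq\eps.
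\end{equation}
We next choose $\beta$ as in Lemma~\ref{lem:peierls}, which fixes the couplers and $L$. Finally we choose $\lambda$ and $m$ as in Lemma~\ref{lem:law}. Both lemmas are proved in the appendix. Put $J=2^{|\Gamma|}$.

\begin{lemma}\label{lem:law}
For every $\beta>0$ there are $\lambda$ and $m$, independent of $h$, such that the probability of $\sigma=(\sigma_1,\dots,\sigma_M)$ is proportional to
\[
W(\sigma)=Y(\sigma)\prod_i\phi_i(\sigma_i)\prod_{ii'\in H}\psi_{ii'}(\sigma_i,\sigma_{i'}),
\]
where the factors are positive and satisfy the following.
\begin{itemize}
\item[\textnormal{(i)}] Changing one $\sigma_i$ changes $Y$ by a factor of at most $5^{|\Gamma|}$.
\item[\textnormal{(ii)}] $\phi_i(\tau)=1$ for every phase $\tau$, and the sum of $\phi_i$ over all other states is at most $J\e^{-\beta}$.
\item[\textnormal{(iii)}] $\psi_{ii'}\leq1$, $\psi_{ii'}(\tau,\tau)=1$ for every phase $\tau$, and $\psi_{ii'}\leq\e^{-\beta}$ when its arguments differ.
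\end{itemize}
\end{lemma}

For a phase $\tau$, let $\mathcal M_\tau$ be the event that $\sigma_i=\tau$ at more than half of the sites. Let $\mathcal M$ be the union of these disjoint events, and on $\mathcal M$ let $T$ denote the majority phase. A site with $\sigma_i\neq T$ is an \emph{error}.

\begin{lemma}\label{lem:peierls}
If $\beta$ is large enough in terms of $k$ and $\delta$, then $\Prob[\mathcal M]\geq1-\delta$, and
\[
\Prob[\text{all sites of $S$ are errors}\mid\mathcal M_\tau]\leq\delta^{|S|}
\]
for every phase $\tau$ and every set $S$ of sites.
\end{lemma}

By the symmetry of the network, $\Prob[\mathcal M,\,T_g=1]$ does not depend on $g$. Averaging over $g$ shows that it equals $\rho_k\Prob[\mathcal M]$. Hence
\begin{equation}\label{eq:symmetry}
\Prob[\mathcal M,\,T_g=1]\leq\rho_k,\quad\Prob[\mathcal M,\,T_g=0]\leq1-\rho_k.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

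\subsubsection{Interference degree}

Any $s$ consecutive columns contain at most $\lceil s/2\rceil$ independent nodes, because two consecutive columns form a clique. Thus a positive port contains at most $\lfloor k/2\rfloor$ independent nodes, and a negative port at most two. A coupler has at most two ports, at most one of them negative. It therefore has at most $\max\{2\lfloor k/2\rfloor,\,2+\lfloor k/2\rfloor\}\leq k$ independent neighbours.

A cell and its parent form a clique. So the neighbours of a tree node of level at least two are covered by $k$ cliques, and a node of level one has at most $1+\lfloor k/2\rfloor\leq k$ independent neighbours.

Now let $I$ be an independent set of neighbours of a wire node $v$. The neighbours of $v$ in the wire lie in $2k$ consecutive columns if $v\in A_l$, and in $k+3\leq2k$ consecutive columns if $v\in B_l$. Hence $|I|\leq k$ if $I$ lies in the wire. Otherwise $I$ contains the one node attached to the port containing $v$, and avoids that port. There are three cases.
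\begin{itemize}
\item The port is positive. Then the rest of $I$ lies in two $A$-groups, so $|I|\leq3\leq k$.
\item The port is negative and $v\in A_l$. Then $|I|\leq1+\lceil(k-2)/2\rceil+\lceil(k-1)/2\rceil=k$.
\item The port is negative and $v$ is in its extra column. Then the rest of $I$ lies in $k$ consecutive columns, so $|I|\leq1+\lceil k/2\rceil\leq k$.
\end{itemize}

\subsubsection{Errors in the trees}

Condition on $\mathcal M_\tau$. Call a cell with label $g$ \emph{on} if $\tau_g=1$ and \emph{off} otherwise. By \eqref{eq:phase}, above level one all children of a node in an on cell are off, while a node in an off cell has exactly two children that are on.

We define disturbed nodes and bad cells from the bottom up. A node of level one is \emph{disturbed} if the site of its wire is an error. At higher levels, a node in an on cell is disturbed if one of its children is bad, and a node in an off cell is disturbed if one of its two on children is bad. An off cell is \emph{bad} if it has a disturbed node. An on cell is bad if it has at least two.

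\begin{lemma}\label{lem:bad}
Given $\mathcal M_\tau$, each cell is bad with probability at most $2q\delta$.
\end{lemma}

\begin{proof}
Call an event concerning a cell or node \emph{$p$-small} if there is a family of sets $S$ of sites below it, with $\sum_S\delta^{|S|}\leq p$, such that on the event some $S$ consists of errors only. By Lemma~\ref{lem:peierls}, such an event has conditional probability at most $p$. The parameters $p$ add under unions. They multiply under intersections of events concerning two nodes of one cell, since these nodes have disjoint sets of sites below them.

We claim that badness is $\delta$-small for on cells and $2q\delta$-small for off cells. At level one by definition, and at higher levels by induction, disturbance is $2\delta$-small for a node in an off cell and $2kq\delta$-small for a node in an on cell. This gives the claim for off cells. For on cells we obtain $q^2(2kq\delta)^2$, which is at most $\delta$ by \eqref{eq:delta}.
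\end{proof}

\subsubsection{Throughputs in the trees}

Given $\sigma$, we know which nodes of level one are blocked by their wires, and the remaining tree nodes have the product-form distribution on the graph they induce. For a node $v$ in a cell $K$, consider the independent sets of the unblocked tree nodes in and below $K$. Let $R_v$ be the total weight of those that contain $v$, divided by the total weight of those that avoid $K$. Put $R_K=\sum_{v\in K}R_v$.

At level one, $R_v=0$ if $v$ is blocked and $R_v=b_1$ otherwise. At level $j\geq2$,
\begin{equation}\label{eq:recursion}
R_v=b_j\prod_{K'\text{ child of }v}\frac1{1+R_{K'}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:marginal}
\Prob[v\in X\mid\sigma]\leq\frac{R_v}{1+R_K}.
\end{equation}
Indeed, the right-hand side is the conditional probability when $K$ has no active parent, and otherwise $K$ is empty.

\begin{lemma}\label{lem:ratio}
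On $\mathcal M_\tau$, let $K$ be a cell of level $j$ that is not bad. Then $R_K\geq(q-1)b_j/2$ if $K$ is on, and $R_K\leq\xi$ if $K$ is off.
\end{lemma}

\begin{proof}
An undisturbed node of level one in a cell with label $g$ has $R_v=b_1\tau_g$, which settles $j=1$. Let $j\geq2$ and use induction. If $K$ is on, at least $q-1$ of its nodes have only off children that are not bad. For these, $R_v\geq b_j/2$ by \eqref{eq:recursion} and \eqref{eq:q}. If $K$ is off, each of its nodes has two on children that are not bad. Since $b_j=b_{j-1}^2$,
\[
R_v\leq\frac{4b_j}{(q-1)^2b_{j-1}^2}=\frac{\xi}{q}.\qedhere
\]
\end{proof}

Consider a cell that is not bad. By \eqref{eq:marginal}, if it is off, it contains an active node with conditional probability at most $\xi\leq\eps$. If it is on, each of its nodes is active with conditional probability at most $b_j/R_K\leq2/(q-1)\leq\eps$. The probability that $\mathcal M$ fails or that the cell is bad is at most $(2q+1)\delta\leq\eps$. With \eqref{eq:symmetry}, we obtain
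\begin{equation}\label{eq:tree}
\theta(K)\leq\rho_k+2\eps,\qquad\theta_v\leq2\eps
\end{equation}
for every cell $K$ and every tree node $v$.

\subsubsection{Load}

Fix a wire $(i,g)$ and let $E=\mathcal M\cap\{\sigma_i=T\}$. Lemma~\ref{lem:peierls} gives $\Prob[E^{\mathrm c}]\leq2\delta\leq\eps$.

On $E$ the wire is in state $0$ or $1$. Take one of its occupied groups, condition on $\sigma$ and on all wire nodes outside this group, and sum over the trees and couplers. The choice of the active node in the group does not affect the trees, and it affects at most one coupler. The probabilities of the possible choices therefore differ by a factor of at most $1+\eps$. An $A$-group has $2m$ nodes and a $B$-group has $(k-1)m$. Since
\[
\frac{\rho_k}{2}=\frac{1-\rho_k}{k-1}=\frac1{k+1},
\]
it follows from \eqref{eq:symmetry} that every node $v$ of the wire satisfies
\[
\Prob[v\in X,\,E]\leq\frac{1+\eps}{(k+1)m}.
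\]
The number of columns is even, so the wire is partitioned into $2m$ independent sets, one for each row and column parity. By (L1) and (L2), its throughputs have load at most $(1+\eps)\rho_k+\eps\leq\rho_k+2\eps$.

Without the couplers, the network is obtained by successively gluing pieces along at most one node. A piece is either a cell together with its parent, if any, or a wire together with its tree node. By \eqref{eq:tree} and (L1), each piece has load at most $\rho_k+4\eps$, and by (L3) so has their union. The couplers form an independent set, and each has throughput at most $\eps$ by \eqref{eq:balance}. Thus
\[
\ell(\theta)\leq\rho_k+5\eps=\rho.
\]

\subsubsection{Size}

The maximum degree does not grow with $h$, and the network has at most $C_0(qk)^h$ nodes for a constant $C_0$. Given $n$, take the largest $h$ with $C_0(qk)^h\leq n$. The top cells have rate $2^{2^h}$. For any fixed $c<\ln2/\ln(qk)$ this exceeds $\exp(n^c)$ once $n$ is large. Theorem~\ref{thm:lower} follows, and with it Theorem~\ref{thm:main}. \qed

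\section{Conclusion}

For CSMA networks of interference degree at most $k$, where $k\geq3$, the required rates admit a bound in terms of the maximum degree precisely up to load $2/(k+1)$. The same load separates polynomial from superpolynomial growth in the number of nodes. The trees show where this constant comes from. A node in a high level is almost always blocked either by one member of its own cell or by two of its children, so that Lemma~\ref{lem:clique} is nearly tight.

Some questions remain. We have not determined the polynomial order at the threshold, or the best exponent $c$ above it. For $k=2$ our upper bounds apply up to load $2/3$, but our construction does not. In view of \cite{KK}, it is natural to ask whether for $k=2$ a bound in terms of the maximum degree holds at every load below one.

\appendix

\subsection{Proof of Lemma~\ref{lem:law}}

\subsubsection{A single wire}

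For a state $s$ of an isolated wire, let $z(s)$ be its total weight divided by $\lambda^L$. Then $z(0)=z(1)=1$. Let $\zeta$ be the sum of $z$ over the defective states, and assume $\lambda\geq1$.

A defective state in which no two active nodes lie in equal or consecutive groups occupies at most $L-1$ groups. Such states have total weight at most $4^L\lambda^{L-1}$. Every other defective state has two active nodes in one row. A row has total rate $2L\lambda/m$, so these states have total weight at most $m(2L\lambda/m)^2\e^{2L\lambda}$. Hence
\[
\zeta\leq\frac{4^L}{\lambda}+\frac{4L^2\lambda^2\e^{2L\lambda}}{m}.
\]
This can be made arbitrarily small by choosing first $\lambda$ and then $m$.

\subsubsection{Summing over trees and couplers}

Fix the active nodes of all wires. Summing over the trees gives a factor $Y(\sigma)$, the total weight of the independent sets of unblocked tree nodes. Deleting a node of rate $b_1=4$ changes this total by a factor of at most five. Since a site has $|\Gamma|$ wires, (i) follows.

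Summing over a coupler $u$ gives a factor $1+\nu_u$ if its ports are empty, and a factor $1$ otherwise. Now sum over the wire configurations with given states $\sigma$. Under the weights of the isolated wires, the active nodes in the occupied groups of non-defective wires are independent and uniform, while defective wires are fixed. Different ports meet different groups. The total weight of $\sigma$ is therefore proportional to
\[
Y(\sigma)\prod_{i,g}z(\sigma_{i,g})\prod_u\big(1+\nu_uf_u(\sigma)\big),
\]
where $f_u(\sigma)$ is the probability, under this law, that the ports of $u$ are empty.

In a wire with state $s\in\{0,1\}$, a positive port is empty with probability $s$, and a negative port with probability $(1-s)(k-2)/(k-1)$. By \eqref{eq:coupler}, the couplers of a term with coefficient $\omega$ thus contribute $\e^\omega$ if the term equals one, and $1$ if it equals zero. So, when its wires are not defective, a penalty $P$ in \eqref{eq:penalty} contributes a constant times $\e^{-\beta P}$. We divide out these constants.

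\subsubsection{Collecting the factors}

Let $\phi_i^\circ$ be the product of $\prod_gz(\sigma_{i,g})$ and the contributions of the penalties at site $i$. Let $\psi^\circ_{ii'}$ be the product of the contributions of the penalties at edge $ii'$. Each involves a bounded number of couplers. Hence there is $C_1\geq1$, independent of $h$, $\lambda$ and $m$, such that in all states
\[
\psi^\circ_{ii'}\leq C_1,\qquad\phi^\circ_i\leq C_1\prod_gz(\sigma_{i,g}).
\]
Whenever site $i$ has a defective wire, divide its three edge factors by $C_1\e^\beta$ and multiply its site factor by $(C_1\e^\beta)^3$. This defines $\phi$ and $\psi$ without changing the product.

Now $\psi_{ii'}\leq\e^{-\beta}$ if either site has a defective wire. Otherwise $\psi_{ii'}=\exp(-\beta\sum_g(\sigma_{i,g}-\sigma_{i',g})^2)$. This proves (iii).

Phases have $\phi_i=1$. There are at most $J-1$ other binary states, and each has $\phi_i\leq\e^{-\beta}$ because the penalties are integers. The states with a defective wire contribute at most $C_1^4\e^{3\beta}\big((2+\zeta)^{|\Gamma|}-2^{|\Gamma|}\big)$ in total. This is at most $\e^{-\beta}$ once $\zeta$ is small enough, which proves (ii). \qed

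\subsection{Proof of Lemma~\ref{lem:peierls}}

Put $a=2J\cdot5^{|\Gamma|}$, and note that the sum of $\phi_i$ over all states is at most $2J$.

If $\mathcal M$ fails, there are two possibilities. Either no state is taken by more than half of the sites, in which case at least $\kappa M/2$ edges of $H$ join different states. Or more than half of the sites have a state that is not a phase. Comparing with a configuration in which all sites have the same phase, Lemma~\ref{lem:law} gives
\[
\Prob[\mathcal M^{\mathrm c}]\leq\big(a\e^{-\beta\kappa/2}\big)^M+\big(2a\e^{-\beta/2}\big)^M.
\]
This is at most $\delta$ for large $\beta$, uniformly in $M$.

Next, let $\sigma\in\mathcal M_\tau$ have errors at all sites of $S$. Consider the subgraph of $H$ induced by the errors, and let $U$ be the union of its components that meet $S$. Then $S\subseteq U$ and $|U|<M/2$. At least $\kappa|U|$ edges leave $U$, and all of them end in sites with state $\tau$. Resetting the sites of $U$ to $\tau$ gives a configuration $\sigma'\in\mathcal M_\tau$. By Lemma~\ref{lem:law}, the configurations $\sigma$ that lead to a given pair $(U,\sigma')$ have total weight at most $t^{2|U|}W(\sigma')$, where $t^2=a\e^{-\beta\kappa}$.

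Take $\beta$ so large that $t\leq\min\{1/18,\delta/2\}$. The conditional probability in the lemma is then at most
\[
\sum_Ut^{2|U|}\leq t^{|S|}\sum_Ut^{|U|},
\]
where $U$ ranges over the sets that contain $S$ and all of whose components meet $S$.

A given site lies in at most $9^s$ connected sets of size $s$, since each is traversed by a walk of length $2(s-1)$ from that site. Assign each component of $U$ to its first site in $S$. This gives
\[
\sum_Ut^{|U|}\leq\Big(1+\sum_{s\geq1}(9t)^s\Big)^{|S|}\leq2^{|S|}.
\]
The conditional probability is thus at most $(2t)^{|S|}\leq\delta^{|S|}$. \qed

\end{document}
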